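# The asymptotic error of Chebyshev approximation to generic rational functions on analytic convex bodies

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the following linear Chebyshev problem.

Let $B\subset\mathbb R^m$, $m\ge2$, be a compact convex set with interior points. Let $\Pi_d$ be the space of real polynomials of total degree at most $d$, and $n=\dim\Pi_d$. Let $f=g/Q$ be a real rational function, with $Q$ nonconstant and positive on $B$. For large $d$ we ask for the size of

$$E_d(f)=\min_{p\in\Pi_d}\ \max_{x\in B}|f(x)-p(x)| \tag{1.1}$$

and for the points at which the error of a best approximation is maximal.

On an interval both questions have classical answers. The error alternates in $n+1$ points, and $1/(a-x)$ has on $[-1,1]$ the error $R^{-d}/(a^2-1)$, where $a=\frac12(R+R^{-1})$, $R>1$ (cf. [1]).

In several variables the number $r$ of maxima may be smaller than $n+1$. Hettich [6] designed a Newton method for this case and, on the basis of Wetterling's results, expected it to be the usual one. For later work on singular and non-unique solutions see [5,14]. The Bernstein–Walsh–Siciak theorem [15] determines $\limsup E_d(f)^{1/d}$, and [2,16] also concern this exponential rate. Exact errors are known for special functions on symmetric domains (e.g. [17,18]). We know of no earlier result that determines the asymptotic constant on a general convex body.

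Call $F(w)=\alpha_0+\alpha w+\bar\alpha w^{-1}$, with $\alpha_0\in\mathbb R^m$, $\alpha\in\mathbb C^m$, an *ellipse in $B$* if it maps the unit circle into $B$. It is *proper* unless the image is a segment or a point. Let $R>1$ be the least number such that $Q(F(R))=0$ for some ellipse in $B$. Such an ellipse $F_0$ is *extremal*, and $z_0=F_0(R)$ is a *dominant pole*. Put

$$A=\lim_{w\to R}(1-w/R)\,f(F_0(w)). \tag{1.2}$$

Suppose that $\partial B$ is a real-analytic hypersurface, and fix $q\ge3$. For almost all $Q\in\Pi_q$ that are positive on $B$, and all $g$ with $g(z_0)\ne0$, we prove that

$$\lim_{d\to\infty}R^dE_d(f)=\frac{2R\,|A|}{R^2-1}. \tag{1.3}$$

Thus the error on the whole body is asymptotically the error on a single ellipse. For the same functions one of two cases occurs.

(a) $z_0$ is real. Then, for all large $d$, some best approximation has exactly $r=d+2$ maxima. They lie on a chord of $B$, and the error alternates there.

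(b) $z_0$ is not real. Then the maxima, weighted with their dual parameters, converge to a harmonic measure on the proper ellipse $F_0$.

Formula (1.3) also holds for almost all $Q$ on every subanalytic convex body, in particular on every polytope, provided that no extremal ellipse is a segment.

The search for $F_0$ is a semi-infinite program. Section 3 states its second order sufficient condition, which contains the term for moving contact points familiar from [6,7]. In Section 4 this condition is turned into a construction of polynomials. Sections 5 and 6 derive (1.3), (b) and (a). Section 7 shows that the assumptions hold for almost all $Q$.

Extremal ellipses come from pluripotential theory [3,10]. Our function $\Lambda$ is modelled on Lempert's dual maps [9]. Extracting asymptotics from a smooth polar hypersurface is in the spirit of [11], and the change of the last coefficient in (5.2) is a classical univariate device [12].

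**2. Notation.** The following symbols are used throughout.

$\mathcal T$  the real space of all $F(w)=\alpha_0+\alpha w+\bar\alpha w^{-1}$; $F[\theta]=F(e^{i\theta})$

$\mathcal C$  the compact convex set of ellipses in $B$

$B_R$  the compact convex set $\{F(R)\mid F\in\mathcal C\}\subset\mathbb C^m$

$P(t,\theta)$  the Poisson kernel $\operatorname{Re}\frac{1+te^{i\theta}}{1-te^{i\theta}}$; $P(\theta)=P(1/R,\theta)$

$K,\Delta$  a compact set in $\mathbb C^{m+1}$ and a disc in it; (3.1), Section 4

$\theta_j,x_j,\nu_j$  contact angles, contact points and inner normals; Assumption 3.2

$\Theta(w)$  the Blaschke product $w^d(Rw-1)/(R-w)$

The product $\xi\cdot z$ is bilinear. Lower indices $\theta,w,z$ indicate derivatives. We write $[s^2]$ for the coefficient of $s^2$ in a Taylor expansion. Positive constants $c,C$ do not depend on $d$ and may change from line to line.

**3. Conditions for extremal ellipses.** The *disc of $F$* is the map $t\mapsto(t,tF(1/t))$, $|t|\le1$. Define

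$$K=\{(t,tF(1/t))\mid F\in\mathcal C,\ |t|\le1\}. \tag{3.1}$$

Given $w_j=e^{i\theta_j}$ and $\nu_j\in\mathbb R^m$ with $\sum\nu_j=0$, put

$$\Lambda(t,y)=\sum_j\frac{2w_j\,\nu_j\cdot y}{1-tw_j}=\sum_j\frac{1+tw_j}{1-tw_j}\,\nu_j\cdot\frac yt. \tag{3.2}$$

For $F\in\mathcal T$ the function $\Lambda(t,tF(1/t))$ is holomorphic in $|t|<1$. On $|t|=1$ it is imaginary, with at most simple poles. Hence

$$\operatorname{Re}\Lambda(t,tF(1/t))=\sum_jP(t,\theta_j)\,\nu_j\cdot F[\theta_j]. \tag{3.3}$$

Let $|t_0|<1$, and suppose that $\operatorname{Re}\xi\cdot t_0F(1/t_0)+b\ge0$ on $\mathcal C$. Slater's condition holds, so linear semi-infinite duality [7] gives

$$\operatorname{Re}\xi\cdot t_0F(1/t_0)+b=\sum_jP(t_0,\theta_j)\,\ell_j(F[\theta_j]),\qquad F\in\mathcal T, \tag{3.4}$$

with at most $3m+1$ distinct angles and with affine functions $\ell_j\ge0$ on $B$. Adding $e/P(t_0,\theta)$, $e\in\mathbb R^m$, to $F[\theta]$ does not change the left side. Therefore the gradients $\nu_j$ of the $\ell_j$ have sum zero.

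The next statement is a form of the theorem of Burns, Levenberg and Ma'u [3].

<u>Theorem 3.1</u>. $K$ is the polynomial hull of $K_0=\{(t,tx)\mid |t|=1,\ x\in B\}$.

<u>Proof</u>. The hull contains $K$ by the maximum principle. It lies in $|t|\le1$. Its fibre over a point $t_0$ with $|t_0|=1$ is the convex set $t_0B$, because $1+\bar t_0t$ peaks at $t_0$.

Let $|t_0|<1$ and $(t_0,Z_0)\notin K$. Separate $Z_0$ from the convex fibre of $K$ over $t_0$ and apply (3.4). By (3.3) the function

$$\Psi(t,Z)=\Lambda(t,Z)+\sum_j\ell_j(0)\frac{1+tw_j}{1-tw_j}$$

has nonnegative real part on $K\cap\{|t|<1\}$ and negative real part at $(t_0,Z_0)$. For $\varrho<1$ close to $1$, Taylor polynomials of $\exp(-\Psi(\varrho t,\varrho Z))$ separate this point from $K_0$. ∎

As $K_0$ is circled, its hull is determined by homogeneous polynomials. Thus $B_R=\{V_B\le\log R\}$, where $V_B$ is Siciak's extremal function, and $B_R$ increases with $R$. We use Siciak's theorem [15] in this form: a function holomorphic near $B_R$ is approximated on a complex neighbourhood of $B$ by polynomials of degree $d$ with error $O(R^{-d}e^{-cd})$.

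The following two assumptions are in force in Sections 4 and 5. No further regularity of $B$ is required there.

<u>Assumption 3.1</u>. The only zeros of $Q$ in $B_R$ are $z_0=F_0(R)$ and $\bar z_0$. Moreover $Q_z(z_0)\neq0$ and $g(z_0)\ne0$.

<u>Assumption 3.2</u>. There are a complex $\kappa\neq0$, finitely many distinct angles $\theta_j$, and real-analytic functions $\gamma_j$ near $x_j=F_0[\theta_j]$, with $\gamma_j(x_j)=0$ and $\gamma_j\ge0$ on $B$. Their gradients $\nu_j$ at $x_j$ are nonzero, and their Hessians $M_j$ at $x_j$ are negative semidefinite. With $\xi=\kappa Q_z(z_0)$ the following hold.

(i) For all $v\in\mathcal T$,

$$\operatorname{Re}\xi\cdot v(R)=\sum_jP(\theta_j)\,\nu_j\cdot v[\theta_j]. \tag{3.5}$$

(ii) Call $v\in\mathcal T$ *critical* if $\xi\cdot v(R)=0$ and $\nu_j\cdot v[\theta_j]=0$ for all $j$. For every critical $v\ne0$ there are real $\mu_j$ such that

$$[s^2]\Big\{\operatorname{Re}\kappa Q(z_0+sv(R))-\sum_jP(\theta_j)\,\gamma_j\big((F_0+sv)[\theta_j+s\mu_j]\big)\Big\}>0. \tag{3.6}$$

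As after (3.4), (3.5) implies $\sum\nu_j=0$. From now on $\Lambda$ is formed with these $\theta_j,\nu_j$. By (3.3) and (3.5),

$$\Lambda(1/R,u/R)=\xi\cdot u,\qquad \xi=\sum_j\frac{R+w_j}{R-w_j}\,\nu_j. \tag{3.7}$$

The number $\omega=\sum\nu_j\cdot(x-x_j)$ does not depend on $x$. Taking $x$ in the interior of $B$ shows that $\omega>0$. Since $\nu_j\cdot F_{0,\theta}[\theta_j]=0$, (3.3) applied to $F_{0,\theta}$ shows that $\Lambda(t,F_{0,w}(1/t))$ is a real constant. Its value follows from (3.3) for $F_0$ at $t=0$:

$$\Lambda(t,F_{0,w}(1/t))=-\omega,\qquad\text{in particular}\quad R\,\xi\cdot F_{0,w}(R)=-\omega. \tag{3.8}$$

Relations (3.7) and (3.8) use only (i).

**4. The construction.** We construct a hypersurface which extends the polar set of $f$ and touches $K$ only along the disc $\Delta$ of $F_0$. For a point $(t,Z)$ near $\Delta$ put

$$y=Z-tF_0(1/t),\qquad z=Z/t,\qquad u=y/t,\qquad t=e^{-i\theta}.$$

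So $|t|<1$ means $\operatorname{Im}\theta<0$. Near $\theta_j$ write $\vartheta=\theta-\theta_j$. There are real vectors $l_j$, $b_j=M_jF_{0,\theta}[\theta_j]$ and numbers $a_j\ge0$ such that

$$\Lambda=\frac2i\Big(\frac{\nu_j\cdot u}{\vartheta}-l_j\cdot u+O(|\vartheta u|)\Big), \tag{4.1}$$

$$\gamma_j(z)=\nu_j\cdot u+a_j\vartheta^2+\vartheta\,b_j\cdot u+\tfrac12u^TM_ju+\text{terms of third order}. \tag{4.2}$$

Define

$$\pi_j(u,\mu)=a_j\mu^2+\mu\,(l_j+b_j)\cdot u+\tfrac12u^TM_ju. \tag{4.3}$$

<u>Lemma 4.1</u>. Replace $\gamma_j$ by $\gamma_j-L'\gamma_j^2+|x-x_j|^4$ with $L'$ large. Then there are real linear forms $\mu_j(u)$ with $\pi_j(u,\mu_j(u))\le0$ on $\mathbb R^m$, and a function $G$, meromorphic near $\Delta$, with these properties.

(i) $G$ is holomorphic away from the points $\theta=\theta_j$ of $\Delta$, and there $G=\Lambda+O(|y|^2)$.

(ii) Near $\theta_j$ the function $G-2\gamma_j(z)/(iD_j)$ is holomorphic, where $D_j=\vartheta-\mu_j(u)$.

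(iii) For $t=1/R$, $G$ equals $Q(z)$ times a nonvanishing holomorphic function.

(iv) $\operatorname{Re}G\ge c|u|^2$ for real $\theta$ and small real $u$, off the poles.

<u>Proof</u>. Let $v$ be critical. By (3.3) and (3.7), $\Lambda(t,tv(1/t))$ vanishes identically. So (4.1) gives $\nu_j\cdot v_\theta[\theta_j]=l_j\cdot v[\theta_j]$, and

$$[s^2]\,\gamma_j\big((F_0+sv)[\theta_j+s\mu]\big)=\pi_j(v[\theta_j],\mu).$$

Put $\mu_j(u)=-(l_j+b_j)\cdot u/(2a_j+2\varepsilon)$. Then $\pi_j(u,\mu_j(u))$ is nonpositive and decreases to $\inf_\mu\pi_j(u,\mu)$ as $\varepsilon\downarrow0$. By compactness we can fix $\varepsilon$ so that (3.6) holds with $\mu_j=\mu_j(v[\theta_j])$ for all critical $v\neq0$.

For small $y$, $D_j$ has a simple zero $t=t_j(y)$ near $1/w_j$. Let $r_j(y)$ be the residue of $2\gamma_j/(iD_j)$ there, and set

$$G_0=\sum_j\frac{r_j(y)}{t-t_j(y)}+r_0(y),$$

where $r_0$ is chosen so that $G_0=\kappa Q(z)$ for $t=1/R$. By (4.1) and (4.2), $r_j(0)=0$ and the part of the sum that is linear in $y$ equals $\Lambda$. By (3.7), $r_0=O(|y|^2)$. Thus $G_0$ satisfies (i)–(iii).

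For real $\theta,u$ the terms $2\gamma_j/(iD_j)$ are imaginary. So $\operatorname{Re}G_0$ extends real-analytically across the poles, and it equals $u^T\Omega(\theta)u+O(|u|^3)$ with a symmetric matrix $\Omega$.

Let $F\in\mathcal T$ be close to $F_0$. On its disc $D_j$ has one simple zero $\theta_j^*$, and this zero is real. Let $D_j^*>0$ be the derivative there. Poisson's formula on this disc reads

$$\operatorname{Re}G_0=\sum_j\frac{\gamma_j(F[\theta_j^*])}{D_j^*}P(t,\theta_j^*)+\frac1{2\pi}\int_0^{2\pi}(\operatorname{Re}G_0)\,P(t,\theta)\,d\theta. \tag{4.4}$$

Take $t=1/R$ and $F=F_0+sv$, and compare the coefficients of $s^2$. For critical $v$ we find that

$$\mathcal L(v)=\frac1{2\pi}\int_0^{2\pi}v[\theta]^T\Omega(\theta)v[\theta]\,P(\theta)\,d\theta$$

is the left side of (3.6).

Now replace $\kappa Q$ by $\kappa Q-L(\kappa Q)^2$, and $\gamma_j$ as in the statement. This keeps $\nu_j,a_j,b_j,\mu_j$ and decreases $M_j$. By (4.4) it adds to $\mathcal L(v)$ the amount

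$$L(\operatorname{Im}\xi\cdot v(R))^2-L(\operatorname{Re}\xi\cdot v(R))^2+L'\sum_jP(\theta_j)(\nu_j\cdot v[\theta_j])^2.$$

In view of (3.5), $\mathcal L$ becomes positive definite on all of $\mathcal T$ if first $L$ and then $L'$ is chosen large.

Finally let $G=G_0+(t-1/R)\,y^TX(t)y$, with a symmetric matrix polynomial $X$. This preserves (i)–(iii). Property (iv) holds if $\Omega+\operatorname{Re}[(t-1/R)t^2X]$ is positive definite on $|t|=1$.

Suppose that no such $X$ exists. The Hahn–Banach theorem gives a real, positive semidefinite matrix measure $\sigma\ne0$ with

$$\int\operatorname{tr}(\Omega\,d\sigma)\le0,\qquad\int(t-1/R)\,t^k\,d\sigma=0\quad(k\ge2).$$

The Fourier coefficients of $|t-1/R|^2d\sigma$ then vanish beyond order two. So $d\sigma=S(\theta)P(\theta)d\theta$, with a positive semidefinite trigonometric polynomial $S$ of degree at most two. By the matrix Fejér–Riesz theorem [13], $S=UU^*$ for a matrix polynomial $U(w)$ of degree at most two. The real and imaginary parts of the columns of $w^{-1}U$ are elements $v_k$ of $\mathcal T$. Since $S$ is real, $S=\sum v_kv_k^T$. Hence $\int\operatorname{tr}(\Omega\,d\sigma)=2\pi\sum\mathcal L(v_k)>0$, a contradiction. ∎

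The function $N=G\prod_j(t-t_j(y))$ is holomorphic near $\Delta$.

<u>Lemma 4.2</u>. In a neighbourhood of $\Delta$, $N$ has no zeros in $K\setminus\Delta$. The disc of any $F\in\mathcal C$, $F\ne F_0$, can meet $\Delta$ only where $|t|=1$. At such a point $N$ has on this disc a double zero if $\theta$ is a contact angle, and a simple zero otherwise.

<u>Proof</u>. Formula (4.4) holds for $G$ too. Together with (iv) it shows that

$$\operatorname{Re}G>0\ \text{ for }|t|<1\text{ on the disc of every }F\in\mathcal C\setminus\{F_0\}\text{ close to }F_0. \tag{4.5}$$

Let $F_0+v\in\mathcal C$, $v\ne0$, and let its disc meet $\Delta$ at $t_*=e^{-i\theta_*}$. The discs of $F_0+sv\in\mathcal C$, $0<s\le1$, meet $\Delta$ there as well. Since $G=0$ on $\Delta$, (4.5) gives $|t_*|=1$. We claim that, for all $F\in\mathcal C$ close to $F_0+v$, $N$ has no zero on the disc of $F$ with $|t|<1$ and $t$ near $t_*$.

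First let $\theta_*$ differ from all $\theta_j$. On the disc of $F_0+sv$,

$$G=is\beta(\theta-\theta_*)+O((\theta-\theta_*)^2),$$

with $\beta$ independent of $s$. By (4.5) and Hopf's lemma, $\beta>0$. So on the disc of $F$, near $t_*$, the function $\operatorname{Re}G$ is nonnegative on the circle and strictly increasing inwards. This proves the claim, and the zero at $t_*$ is simple.

Next let $\theta_*=\theta_j$. Write $G=2i(Y-\gamma_j/D_j)$ with $Y$ holomorphic. From (4.1), (4.2) and (i),

$$Y=a_j\vartheta+(l_j+b_j)\cdot u+a_j\mu_j(u)+\text{terms of second order}.$$

Put $u_*=v_\theta[\theta_j]$ and $\mu=\mu_j(u_*)$. Since $F_0+v\in\mathcal C$, we have $\nu_j\cdot u_*=0$. On the disc of $F_0+sv$ the expansions of $D_j$, $Y$, $\gamma_j$ begin with $k_1\vartheta$, $k_2\vartheta$, $k_3\vartheta^2$, where

$$k_1=1-s\mu,\qquad k_2=a_j+s\big((l_j+b_j)\cdot u_*+a_j\mu\big),$$

$$k_3=a_j+s\big(b_j\cdot u_*+\tfrac12\nu_j\cdot v_{\theta\theta}[\theta_j]\big)+\tfrac12s^2u_*^TM_ju_*\ \ge0.$$

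Consequently, with $\beta$ independent of $s$,

$$k_1k_2-k_3=s\beta-s^2\pi_j(u_*,\mu). \tag{4.6}$$

For small $s$ we have $G=2i\vartheta(k_1k_2-k_3)/k_1+O(\vartheta^2)$, so Hopf's lemma makes (4.6) positive. Because $\pi_j(u_*,\mu)\le0$, it stays positive up to $s=1$. Since $k_3\ge0$, $k_1$ cannot vanish on the way. Thus $k_1>0$ at $s=1$, and the zero of $N$ is double.

On the disc of $F$, therefore, $D_j$ has just one zero $\theta^*$ near $\theta_j$. It is real, and

$$G=\frac{2\varrho}{i(\theta-\theta^*)}+\tilde G,\qquad\varrho\ge0.$$

As $F\to F_0+v$, the holomorphic part $\tilde G$ converges near $\theta_j$ to the restriction of $G$ to the disc of $F_0+v$. Hence $\operatorname{Re}\tilde G$ is nonnegative on the circle and strictly increasing inwards. The claim follows again.

The claim, (4.5) and the compactness of $\mathcal C$ exclude zeros in $K\setminus\Delta$ near $\Delta$ with $|t|<1$. At a zero with $|t|=1$ and $u\neq0$, property (iv) forces $D_j=0$ and $\gamma_j(z)=0$ for some $j$. The added quartic term gives $z=x_j$. But on the disc of the constant ellipse $x_j$, the zero $\theta_j$ of $D_j$ is simple, hence isolated. So no such zeros occur near $\Delta$. ∎

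In particular, $F_0$ is the only ellipse in $B$ with $F(R)=z_0$.

Let $\mathcal D=t\,\partial_t+Z\cdot\partial_Z$ in the coordinates $(t,Z)$, and let $H$ be holomorphic near $\Delta$. By Theorem 3.1, $K$ has arbitrarily small pseudoconvex neighbourhoods. On these the first Cousin problem is solvable [8]. By Lemma 4.2 we obtain a function $\mathcal F$, meromorphic near $K$, such that

$$\mathcal F\text{ is holomorphic near }K\setminus\Delta,\qquad\mathcal F+H\,\mathcal DN/N\text{ is holomorphic near }\Delta. \tag{4.7}$$

The origin lies in $K\setminus\Delta$. Expansion into homogeneous polynomials gives

$$\mathcal F(t,tz)=\sum_kp_k(z)\,t^k,\qquad\deg p_k\le k. \tag{4.8}$$

Along the line $t\mapsto(t,tz)$ we have $\mathcal DN/N=t\frac d{dt}\log N$. Fix $x_0\in B$ and integrate over a circle slightly larger than $|t|=1$. Uniformly for complex $z$ near $x_0$, we get

$$p_k(z)=\sum_{t}H(t,tz)\,t^{-k}+O(e^{-ck}). \tag{4.9}$$

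The sum runs, with multiplicities, over the zeros of $N(t,tz)$ near those points of the unit circle where $F_0(1/t)=x_0$. It is empty if $x_0$ is not on the ellipse. For $z\in B$ all these zeros satisfy $|t|\ge1$.

**5. The asymptotic error.**

<u>Theorem 5.1</u>. Let Assumptions 3.1 and 3.2 hold. If $F_0$ is proper, or if $z_0$ is real, then (1.3) holds.

<u>Proof</u>. We use the identity

$$\sum_{k>d}R^{-k}w^k-\frac{R^{-d}}{R^2-1}\,w^d=\frac{R^{1-d}}{R^2-1}\,\Theta(w). \tag{5.1}$$

In the annulus $1/R\le|w|\le R$, the only poles of $f\circ F_0$ are $R$ and $1/R$. They are simple by (3.8). Hence $f\circ F_0$ differs from a trigonometric polynomial of degree $d$ by

$$\frac{2R^{1-d}}{R^2-1}\big(\operatorname{Re}A\Theta+O(e^{-cd})\big).$$

The function $\operatorname{Re}A\Theta$ alternates $2d+2$ times between $\pm|A|$. De la Vallée Poussin's theorem gives the lower bound in (1.3).

For the upper bound, note that $\mathcal Dy=F_{0,w}(1/t)$ on $\Delta$. So $\mathcal DG=-\omega$ at $t=1/R$, $y=0$, by (3.8). The function $H_0(y)=-fN/\mathcal DN$, taken at $t=1/R$, is therefore holomorphic, and $H_0(0)=\kappa g(z_0)/\omega=A$.

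Take $H=h(t)H_0(y)$, where $h$ is holomorphic on $|t|\le1$, $h(1/R)=1$, and $h(1/w_j)=0$ for all $j$. Then $\mathcal F(1/R,z/R)$ has the same principal part as $f$ at $z_0$ and no other pole in $B_R$.

Put $\lambda=1$ if $z_0$ is real and $\lambda=2$ otherwise. The function $f-\lambda\operatorname{Re}\sum R^{-k}p_k$ on $B$ extends holomorphically to a neighbourhood of $B_R$. Approximate it by Siciak's theorem and add

$$\lambda\operatorname{Re}\Big(\sum_{k\le d}R^{-k}p_k+\frac{R^{-d}}{R^2-1}\,p_d\Big). \tag{5.2}$$

By (4.9) and (5.1) the resulting $p\in\Pi_d$ satisfies

$$f(x)-p(x)=\frac{\lambda R^{1-d}}{R^2-1}\Big(\operatorname{Re}\sum_tH(t,tx)\,\Theta(1/t)+O(e^{-cd})\Big). \tag{5.3}$$

Here $|\Theta(1/t)|\le1$. A point $x_0\in B$ has at most $2/\lambda$ preimages on the unit circle. A preimage which is not a contact angle contributes one term, with $H$ close to $Ah(t)$ for $x$ close to $x_0$. A contact angle contributes two terms, with $H$ close to zero. By compactness,

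$$\limsup R^dE_d(f)\le\frac{2R|A|}{R^2-1}\max_{|t|=1}|h|.$$

Choose $h$ as a constant multiple of $\prod_j(1-tw_j)/(1+\varepsilon-tw_j)$. Then $\max|h|\to1$ as $\varepsilon\to0$. ∎

Every best approximation has maxima $x^j$, with error signs $\sigma_j$, and dual parameters $u^j\ge0$ such that $\sum u^j=1$ and $\sum u^j\sigma_jp(x^j)=0$ for all $p\in\Pi_d$.

<u>Theorem 5.2</u>. Let Assumptions 3.1 and 3.2 hold, with $F_0$ proper. For any choice of these data, the measures $\sum u^j\delta_{x^j}$ converge weakly, as $d\to\infty$, to the image of $P(\theta)d\theta/2\pi$ under $F_0$.

<u>Proof</u>. We have $E_d(f)\le\sum u^j|f-p|(x^j)$ for all $p\in\Pi_d$. Let $\tau$ be a weak limit of the measures. By (5.3) and (1.3), the integral of $|h|$ over the ellipse with respect to $\tau$ is at least $1$. The factors used at the end of the last proof remove the requirement $h(1/w_j)=0$.

The choice $h=1$ shows that $\tau$ is carried by the ellipse. Now take $h=\exp s(\chi(t)-\chi(1/R))$, with $\chi$ a polynomial and $s$ real, and differentiate at $s=0$. We get $\int\operatorname{Re}\chi\,d\tau=\operatorname{Re}\chi(1/R)$, which determines $\tau$. ∎

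**6. The number of maxima.** For a real dominant pole the reduction to one variable is exact. Write $x=(x_1,x')$ and $a=\frac12(R+R^{-1})$.

<u>Assumption 6.1</u>. In suitable affine coordinates, $F_0[\theta]=(\cos\theta,0)$. Near this chord $B$ is given by $\beta_-(x')\le x_1\le\beta_+(x')$, with analytic functions

$$\beta_\pm=\pm(1-x'^TW_\pm x')+O(|x'|^3),\qquad W_\pm>0.$$

Near $z_0=(a,0)$ the zero set of $Q$ is $z_1=a-z'^TWz'+O(|z'|^3)$, where

$$0<W<W_R:=\Big(\frac{a+1}2W_+^{-1}+\frac{a-1}2W_-^{-1}\Big)^{-1}. \tag{6.1}$$

Together with Assumption 3.1, this implies Assumption 3.2. Indeed, take the angles $0,\pi$ and the functions $\beta_+-x_1$, $x_1-\beta_-$. Then (3.5), with a real $\kappa$, follows from

$$\operatorname{Re}v(R)=\tfrac{a+1}2\,v[0]-\tfrac{a-1}2\,v[\pi]. \tag{6.2}$$

The critical $v$ are those with $v_1=0$. For them the left side of (3.6), with $\mu_j=0$, is a positive multiple of

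$$\tfrac{a+1}2v'[0]^TW_+v'[0]+\tfrac{a-1}2v'[\pi]^TW_-v'[\pi]-\operatorname{Re}v'(R)^TWv'(R).$$

By (6.1) and (6.2) this form is positive definite.

<u>Theorem 6.1</u>. Let Assumptions 3.1 and 6.1 hold. For all large $d$ there is a best approximation whose error has exactly $d+2$ points of maximal modulus. They lie on a chord of $B$, include its ends, and carry alternating signs. Consequently $E_d(f)$ is the largest of the univariate errors of $f$ on the chords of $B$. The best approximations form a set of dimension at least $n-(m+1)(d+2)$.

<u>Proof</u>. *The zeros of $N$.* Here $l_j=b_j=0$, so $\mu_j=0$ and $N=(t^2-1)G=4y_1+O(|y|^2)$. Near $|t|=1$ the zero set of $N$ is thus a graph $z_1=\cos\theta+O(|z'|^2)$. For $\theta=0,\pi$ it is the zero set of the modified $\gamma_j$, namely

$$z_1=\tilde\beta_\pm(z')=\beta_\pm(z')\pm(z'\cdot z')^2+O(|z'|^5).$$

Hence the graph has the form

$$z_1=\tilde\beta_+\cos^2\tfrac\theta2+\tilde\beta_-\sin^2\tfrac\theta2+iS\sin\theta,\qquad S=z'^T\Gamma(\theta)z'+O(|z'|^3), \tag{6.3}$$

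with $S$ holomorphic. We have $\Lambda=2(\cos\theta-z_1)/(i\sin\theta)$. So the quadratic part of $\operatorname{Re}G$ at real $u=(0,x')$ is $2x'^T\operatorname{Re}\Gamma\,x'$. By Lemma 4.1(iv), $\operatorname{Re}\Gamma>0$ for all real $\theta$.

For $z$ near the chord, (6.3) has two solutions $w=e^{i\theta}$. We claim that both satisfy

$$|w|\le e^{-c|x'|^2}\qquad\text{for }z=x\in B. \tag{6.4}$$

Let $x'\ne0$ and $\zeta=(w-1)/(w+1)$. By symmetry we may assume $|\zeta|\le1$. The numbers $\delta_\pm=\pm(\tilde\beta_\pm-x_1)$ are at least $\frac12|x'|^4$, and (6.3) reads

$$\delta_++\delta_-\zeta^2+2S\zeta=0.$$

Since $|S|\le C\sqrt{\delta_+}$, this gives $\delta_+\le C|\zeta|^2$. Dividing by $\zeta$ and taking real parts, we obtain $-\operatorname{Re}\zeta\ge c|x'|^2$. This proves (6.4).

*The error near the chord.* Introduce $\varphi$ and $\eta$ by

$$x_1=\beta_+(x')\cos^2\tfrac\varphi2+\beta_-(x')\sin^2\tfrac\varphi2,\qquad x'=\eta/\sqrt d.$$

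Let $O_d$ be the complex region $|\operatorname{Im}\varphi|\le1/d$, $|\eta|\le1$. There (6.3) gives

$$|\cos\theta-\cos\varphi|\le C(d^{-2}+d^{-1}|\sin\theta|).$$

Writing the left side as a product of two sines, we find $\theta=\pm\varphi+O(1/d)$. So

$$|w|\le1+C/d\quad\text{on }O_d. \tag{6.5}$$

Use (5.3) with $h=1$; the zeros of $h$ played no part in its derivation. Divide the error by $2AR^{1-d}/(R^2-1)$ and call the result $e$. At the zeros of $N$ we have $H=A(1+O(|z'|))$. So $e$ is the real part of

$$\tfrac12\sum_w\Theta(w)+O(d^{-1/2}),$$

where both terms are holomorphic on $O_d$ and the first is bounded by (6.5).

Write $\Theta(e^{i\varphi})=e^{i\psi(\varphi)}$, with $\psi(0)=0$ and $\psi_\varphi=d+P$. Define nodes $\varphi_j$ by $\psi(\varphi_j)=j\pi$. Then $\varphi_0=0$, $\varphi_{d+1}=\pi$, and the spacing is of order $1/d$.

For fixed $\varphi\in(0,\pi)$ the solutions of (6.3) are

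$$\theta=\pm\varphi+ix'^T\Gamma(\pm\varphi)x'+O(|x'|^3).$$

This determines the Taylor coefficients of $\sum\Theta(w)$ in $x'$ up to order two, by continuity also at $\varphi=0,\pi$. Put $s=d(\varphi-\varphi_j)$ and $\Gamma_j=\frac12\operatorname{Re}(\Gamma(\varphi_j)+\Gamma(-\varphi_j))$. Cauchy's estimates on $O_d$ give, uniformly in $j$,

$$(-1)^je=1-\tfrac12s^2-\eta^T\Gamma_j\eta+O(|s|^3+|\eta|^3)+O(d^{-1/2}), \tag{6.6}$$

and this expansion may be differentiated.

Fix a small $\delta$. In the boxes $|s|,|\eta|\le\delta$ the function (6.6) is uniformly concave. Outside the boxes, $|e|\le1-c$. For $|\eta|\ge\delta'$ this follows from (5.3) and (6.4). For $|\eta|\le\delta'$ it follows from $e=\cos\psi+O(\delta')+o(1)$, if $\delta'$ is small compared with $\delta^2$.

*Corrections.* Formula (4.9) with $H=\frac12$ gives polynomials $U_k$ of degree at most $k$. They equal $\frac12\sum_ww^k+O(e^{-ck})$ in a complex neighbourhood of the chord and are $O(e^{-ck})$ on the rest of $B$. After subtracting exponentially small polynomials in $x_1$, we may assume $U_k=\cos k\varphi$ on the chord.

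For a cosine polynomial $T=\sum c_k\cos k\varphi$ of degree at most $d$, put

$$\mathcal ET=\sum_{k>d/2}c_kU_k+(1-\varepsilon\,x'\cdot x')^{\lfloor d/5\rfloor}\sum_{k\le d/2}c_kU_k,$$

where $\varepsilon|x'|^2\le1$ on $B$. Partial sums of $\sum c_kw^k$ are at most $C\|T\|\log d$ on the unit circle. By (6.4) and (6.5),

$$|\mathcal ET|\le C\|T\|\,e^{-cd|x'|^2}\log d\ \text{ on }B,\qquad|\mathcal ET|\le C\|T\|\log d\ \text{ on }O_d.$$

Now let $T=(T_1,T')$ consist of $m$ real cosine polynomials, with $\deg T_1\le d$ and $\deg T'\le d-1$. Define

$$p_T=\operatorname{Re}\big(\mathcal ET_1+\sqrt d\,x'\cdot\mathcal ET'\big)\in\Pi_d.$$

It is $O(\|T\|\log d)$ on $B$ and on $O_d$. At $\eta=0$ its value is $T_1$, and its $\eta$-gradient is $T'+O(d^{-1/2}\|T\|)$.

Let $\|T\|\le d^{-1/3}$. By (6.6), $(-1)^j(e-p_T)$ has in the $j$-th box a unique, nondegenerate maximum $(s_j,\eta_j)$, depending continuously on $T$. Denote the maximal value by $e_j$. Since $(\|T\|\log d)^2=O(d^{-1/2})$,

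$$e_j=1-(-1)^jT_1(\varphi_j)+O(d^{-1/2}),\qquad2\Gamma_j\eta_j=-(-1)^jT'(\varphi_j)+O(d^{-1/2}).$$

Evenness in $\varphi$ gives $s_0=s_{d+1}=0$.

We want the $e_j$ to have a common value $1+\varepsilon_0$, and the maxima to lie on a line $\eta=\ell(x_1)$ with $\ell$ affine. For $|\varepsilon_0|,\|\ell\|\le d^{-1/3}$ these requirements take the form

$$\begin{aligned}(-1)^jT_1(\varphi_j)+\varepsilon_0&=O(d^{-1/2}),\\(-1)^jT'(\varphi_j)+2\Gamma_j\,\ell(\cos\varphi_j)&=O(d^{-1/2}),\end{aligned}\qquad j=0,\dots,d+1. \tag{6.7}$$

The right sides are continuous in $(T,\varepsilon_0,\ell)$. There are $m(d+2)$ equations and as many unknowns.

*Solution of (6.7).* Put $\rho_j=P(\varphi_j)/\psi_\varphi(\varphi_j)$, which is of order $1/d$. Let $V$ be a trigonometric polynomial of degree at most $d$. The rational function $VP/\sin\psi$ of $e^{i\varphi}$ vanishes at $0$ and $\infty$, and its only poles are the $2d+2$ nodes. Its partial fraction expansion gives

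$$\frac{VP}{\sin\psi}=\frac12\sum_{j=0}^{2d+1}(-1)^j\rho_jV(\varphi_j)\cot\frac{\varphi-\varphi_j}2,\qquad\sum_{j=0}^{2d+1}(-1)^j\rho_jV(\varphi_j)=0. \tag{6.8}$$

The first identity implies $\|V\|\le C\log d\,\max_j|V(\varphi_j)|$.

Consider (6.7) with arbitrary right sides of modulus at most $1$, extended evenly to all nodes. Multiply the two lines by $\rho_j$ and by $\rho_j\ell(\cos\varphi_j)^T$ respectively, and sum over $j$. By the second identity in (6.8), $T$ drops out. Since the $\Gamma_j$ are uniformly positive definite, $|\varepsilon_0|+\|\ell\|\le C$. Then $\|T\|\le C\log d$.

So the linear map on the left of (6.7) has an inverse of norm $O(\log d)$. As $d^{-1/2}\log d=o(d^{-1/3})$, Brouwer's fixed point theorem yields a solution.

The function $e-p_T$ now has maximal modulus in exactly $d+2$ points of a chord. Their signs alternate, because $\varphi$ is monotone along that chord. The corresponding polynomial is best on the chord, and hence on $B$. The maxima are nondegenerate in $(\varphi,\eta)$. We may therefore add any small polynomial in $\Pi_d$ which vanishes with its gradient at these points. This gives the dimension bound. ∎

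For large $d$ these solutions of the Newton system of [6] are not isolated, so its matrix is singular there.

**7. Almost all rational functions.** Let $B$ be subanalytic. This includes polytopes and all convex bodies given by finitely many analytic inequalities. All sets and maps below are then globally subanalytic. We use three facts from [4]: such sets obey the usual rules of dimension, selections can be made within the class, and such maps are analytic outside a set of lower dimension.

<u>Theorem 7.1</u>. Let $B$ be a subanalytic convex body and $q\ge3$. For all $Q\in\Pi_q$ that are positive on $B$, outside a nowhere dense set of measure zero, the following hold.

(i) Assumption 3.1 holds whenever $g(z_0)\ne0$.

(ii) If $z_0$ is not real, Assumption 3.2 holds.

(iii) If $\partial B$ is a real-analytic hypersurface, then either $z_0$ is not real and $F_0$ is proper, or $z_0$ is real and Assumption 6.1 holds.

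<u>Proof</u>. (i) Discarding a set of lower dimension, we may assume that $Q_z\ne0$ at all complex zeros of $Q$, and that $R=R(Q)$ is analytic near $Q$. If $Q+p$ has a zero in $B_R$, then $R(Q+p)\le R$. For small $p$ this gives

$$dR(p)\le C\|p\|^2. \tag{7.1}$$

Hence $dR(p)=0$ whenever $p(z_0)=0$. That is, $dR(p)=\operatorname{Re}\kappa'p(z_0)$ for some $\kappa'$. Also $dR\ne0$, since a perturbation of size $O(\varepsilon)$ produces a zero at $F_0(R-\varepsilon)$. Evaluations at up to four points are linearly independent on polynomials of degree three. So $dR$ determines the pair $z_0,\bar z_0$.

(ii) Let $z_0$ be nonreal. By Hermite interpolation at $z_0$ and $\bar z_0$, the value and gradient at $z_0$ of a polynomial in $\Pi_q$ can be prescribed arbitrarily. We first show that

$$|Q(z)|\ge c|z-z_0|^2\qquad\text{for }z\in B_R\text{ near }z_0. \tag{7.2}$$

Suppose $z\neq z_0$ and $|Q(z)|\le\varepsilon|z-z_0|^2$. There is a $p\in\Pi_q$ with

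$$p(z)=-Q(z),\qquad\kappa'p(z_0)=\varepsilon|z-z_0|^2,\qquad\|p\|\le C\varepsilon|z-z_0|.$$

For small $\varepsilon$ this contradicts (7.1).

Let $\mathcal N$ be the set of triples $(R,z,\xi)$ with $R>1$, $z\in B_R$, $\xi\ne0$, and $\operatorname{Re}\xi\cdot(\tilde z-z)\ge0$ for all $\tilde z\in B_R$. The nearest point map shows that $(R,z-\bar\xi)$ parametrizes $\mathcal N$ by an open subset of $\mathbb R^{2m+1}$. For each triple select an ellipse in $B$ with $F(R)=z$ and a representation (3.4) with nonzero $\ell_j$. Outside a set $\mathcal N_0$ of dimension at most $2m$, the number of terms is locally constant and all data are analytic in the parameters.

$Q$ has no zero in the interior of $B_R$. So its complex tangent hyperplane at $z_0$ misses this interior. By separation, $(R,z_0,\kappa Q_z(z_0))\in\mathcal N$ for a ray of values $\kappa$.

For a given triple with $z$ nonreal, the conditions $Q(z)=0$, $Q_z(z)\in\mathbb C\xi$ have codimension $2m$. The pairs consisting of such a $Q$ and a triple in $\mathcal N_0$ therefore form a set of dimension at most $\dim\Pi_q$. Hence the $Q$ for which a whole ray lies in $\mathcal N_0$ form a set of lower dimension. We discard it.

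With $R$ fixed, we now have an analytic family, indexed by $\tau\in\mathbb R^{2m}$ near $0$, such that $z_\tau=F_\tau(R)$, $\xi_0=\xi=\kappa Q_z(z_0)$, and

$$\operatorname{Re}\xi_\tau\cdot(F(R)-z_\tau)=\sum_jP(\theta_j(\tau))\,\ell_{j,\tau}\big(F[\theta_j(\tau)]\big),\qquad F\in\mathcal T. \tag{7.3}$$

At $\tau=0$ this gives $\ell_{j,0}(x_j)=0$ and (3.5). Dots will denote derivatives along $s\mapsto s\tau$ at $s=0$.

The form $\operatorname{Re}\xi\cdot dz$ vanishes on the family. So the $2m$-dimensional space $\mathcal V$ of all $(\dot z,\dot\xi)$ is its own orthogonal complement for the form $\operatorname{Re}(\dot\xi_1\cdot\dot z_2-\dot\xi_2\cdot\dot z_1)$. Also $\operatorname{Re}\xi\cdot\ddot z=-\operatorname{Re}\dot\xi\cdot\dot z$.

Let $\dot z\ne0$ and $\xi\cdot\dot z=0$. For $\operatorname{Re}\sigma\ge0$ the point $F_{s\tau}(Re^{-\sigma s^2})$ lies in $B_R$. By (3.8), the value of $\kappa Q$ there is

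$$s^2\big(\tfrac12\kappa\dot z^TQ_{zz}\dot z+\tfrac12\xi\cdot\ddot z+\omega\sigma\big)+O(s^3).$$

By (7.2) the bracket vanishes for no such $\sigma$. Therefore

$$\operatorname{Re}\kappa\dot z^TQ_{zz}\dot z>\operatorname{Re}\dot\xi\cdot\dot z. \tag{7.4}$$

For critical $v\ne0$ put $u=v(R)$ and

$$I_j(v)=\inf_{\mu,\tau}\ [s^2]\,\ell_{j,s\tau}\big((F_0+sv)[\theta_j+s\mu]\big)\ \le0.$$

We claim that

$$\tfrac12\operatorname{Re}\kappa u^TQ_{zz}u>\sum_jP(\theta_j)I_j(v). \tag{7.5}$$

Use (7.3) with $F_0+sv$ and $s\tau$. Each term on its right is $O(s^2)$. So the right side of (7.5) is at most $\operatorname{Re}\dot\xi\cdot(u-\frac12\dot z)$, for every $(\dot z,\dot\xi)\in\mathcal V$. There are three cases.

If $u$ is not of the form $\dot z$, then $\mathcal V$ contains an element $(0,\dot\xi)$ with $\operatorname{Re}\dot\xi\cdot u\ne0$. The right side of (7.5) is then $-\infty$.

If $u=\dot z\ne0$, then (7.5) follows from (7.4).

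If $u=0$, then $v[\theta]=e/P(\theta)$ with a real $e\ne0$, and $\nu_j\cdot e=0$. We need one negative $I_j(v)$. Suppose that all vanish. Then $\dot\nu_j\cdot e=0$ for all $j$ and $\tau$. By (3.7), $\xi\cdot e=0$ and $\dot\xi\cdot e=0$. So $(e,0)$ and $(ie,0)$ both belong to $\mathcal V$, and (7.4) cannot hold for both. This proves (7.5).

It remains to choose the $\gamma_j$. We have

$$\ell_{j,\tau}(x_j+x)=\nu_j\cdot x+\dot\nu_j\cdot x+A_j(\tau)+\text{terms of third order},$$

with a quadratic form $A_j\ge0$. Let $\tau_j(x)$ be the minimizer of $\dot\nu_j\cdot x+A_j(\tau)+\varepsilon|\tau|^2$. It is linear in $x$. Put

$$\gamma_j(x_j+x)=\ell_{j,\tau_j(x)}(x_j+x).$$

This function is analytic and nonnegative on $B$. Its quadratic part is nonpositive and decreases to $\inf_\tau(\dot\nu_j\cdot x+A_j(\tau))$ as $\varepsilon\downarrow0$. By (7.5) and compactness, (3.6) holds for small $\varepsilon$.

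(iii) Now $B$ is smooth and strictly convex. If the ellipse selected for a triple in $\mathcal N$ is a segment, it touches $\partial B$ only at its ends, with opposite normals. Such triples are determined by $R$, one normal vector and a rotation of $w$. Their dimension is at most $m+2\le2m$, so we may include them in $\mathcal N_0$. Hence $F_0$ is proper when $z_0$ is nonreal.

Let $z_0$ be real. By (6.2) the real points of $B_R$ form the convex body $\frac{a+1}2B-\frac{a-1}2B$. As $Q>0$ in its interior, $Q_z(z_0)$ is an inner normal at $z_0$. Choose coordinates in which this gradient is a negative multiple of $(1,0)$, and in which $x_1$ takes its extreme values on $B$ at $(\pm1,0)$. Then $F_0[\theta]=(\cos\theta,0)$, and (3.5) holds as in Section 6.

Such a point $z_0$ is determined by $R$ and the normal direction, that is, by $m$ parameters. It imposes $m$ linear conditions on $Q$. By Sard's theorem for the Gauss map, $W_\pm>0$ outside a set of directions of lower dimension. The equation $\det W\,\det(W_R-W)=0$ is one further nontrivial condition on $Q$. After discarding a set of lower dimension, it suffices to prove $0\le W\le W_R$.

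The inequality $W\le W_R$ follows from $Q(F(R))\ge0$ for the chords $F$ with ends $(\beta_\pm(sv_\pm),sv_\pm)$. Suppose $e^TWe<0$ for some $e$. For small $s$, $F[\theta]=(\cos\theta,se\sin\theta)$ is an ellipse in $B$, and $\kappa Q(F(R))=-cs^2+O(s^3)$. By (3.8), $Q\circ F$ then has a zero near $R$ with $|w|<R$. This contradicts the minimality of $R$. ∎

Theorems 5.1, 5.2, 6.1 and 7.1 together give the statements of Section 1. Note that a real dominant pole always belongs to a segment.

<u>Examples</u>. Let $B=[-1,1]^2$ and

$$f(x)=\frac{R-x_1}{(R-x_1)^2+x_2^2},\qquad R>1.$$

The set $B_R$ is the product of two filled ellipses with semi-axes $\frac12(R\pm R^{-1})$. On it, $R-z_1-iz_2$ vanishes only at $F_0(R)$, where $F_0$ is the inscribed circle. Condition (3.5) holds with $\gamma_j=(R^2-1)(1\mp x_1)$ and $(R^2+1)(1\mp x_2)$. A critical $v$ has the form $(c_1\sin\theta,c_2\cos\theta)$. The first term of (3.6) vanishes, and moving the contact points makes the rest positive. Hence

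$$E_d(f)\sim R^{-d}/(R^2-1).$$

By compactness and the uniqueness of $F_0$, the extremal ellipses stay proper under small perturbations of $Q$.

Next let $\partial B$ be analytic, with coordinates and $W_\pm>0$ as in Assumption 6.1. For $z\in B_R$, the coordinate $z_1$ lies in the filled ellipse just mentioned, and $\operatorname{Re}z$ lies in $\frac{a+1}2B-\frac{a-1}2B$. Therefore

$$a-\operatorname{Re}z_1\ge c\,(|z_1-a|^2+|\operatorname{Re}z'|^2).$$

For small $\varepsilon>0$, the polynomial $Q=a-x_1-\varepsilon|x'|^2$ thus satisfies $\operatorname{Re}Q\ge c'|z-z_0|^2$ on $B_R$, and Theorem 6.1 applies to $1/Q$. The estimate persists for small perturbations of $Q$, in coordinates adapted to their first real zero. So on every such body, $r=d+2$ for large $d$ occurs on an open set of rational functions.

Two questions remain open. For a nonreal dominant pole we have found the limit distribution of the weighted maxima, but not their number. For bodies whose boundary is not an analytic hypersurface, Theorem 7.1 does not settle the asymptotic constant when the extremal ellipse is a segment.
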